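# Topic Estimation under Sufficient Scattering: Optimal Rates and the Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ documents of $n$ words each, drawn from a topic model whose mixing weights are fixed and sufficiently scattered. Chen, He, Yang and Liang stated an error bound of order $\sqrt{\log(n\vee d)/n}$ for a fixed vocabulary, and asked for the minimax rate. We construct a tuning-free estimator with error of order $\sqrt{\log d/n}$ under fewer assumptions. When the vocabulary size $V$ grows and the topics are balanced, its $\ell_1$ error is of order $1\wedge\big(\sqrt{\log d/n}+\sqrt{V/(nd)}\big)$, which is optimal for all $n$, $d$ and $V$. For fixed $V$ we determine the minimax risk exactly. It is $(J+o(1))\sqrt{2\log d/n}$, where $J$ is the value of a deterministic geometric problem. We also show that the integrated likelihood estimator of Chen et al. can be inconsistent under their assumptions, so a change of estimator is necessary.

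**Keywords:** Topic models, Sufficiently scattered, Minimax risk, Exact constant, Volume minimization.

## 1 Introduction

A topic model with $k\ge2$ topics describes a corpus of $d\ge k$ documents over $V\ge k$ words by a factorization
$$U_{V\times d}=C_{V\times k}W_{k\times d}$$
into column-stochastic matrices. The columns $c_f$ of $C$ are the topics, and the columns $w_i$ of $W$ are the mixing weights. Document $i$ consists of $n$ independent draws from $u_i=Cw_i$, and different documents are independent. The goal is to estimate $C$, with $W$ an unknown deterministic nuisance parameter.

Chen, He, Yang and Liang (2021), henceforth CHYL, showed that volume minimization identifies $C$ when $W$ is *sufficiently scattered* (SS). Their main theorem (Theorem 4) gives the bound
$$D_1\sqrt{s\log(n\vee d)/n}+D_2\sqrt s\,\beta \tag{1}$$
for the maximizer of an integrated likelihood. Here $V$ is fixed, and three assumptions are made:

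- **(A1)** $C$ has rank $k$ and its entries are bounded away from zero.
- **(A2)** The empirical covariance of the weights is bounded below on $\mathbf 1^\perp$, and some $k$ columns of $W$ are well conditioned.
- **(A3)** Some $s$ columns of $W$ satisfy the $(\alpha,\beta)$-SS condition recalled in Section 2, with $\alpha\gtrsim\sqrt{s\log(n\vee d)/n}$.

They left open whether (1) is optimal. This paper answers two questions.

1. *Rate.* What is the best error attainable under scattering, as a function of $n$, $d$ and $V$?
2. *Exact risk.* What is the leading constant, and how does it depend on the topics and on the scattering?

### 1.1 Related Work

#### 1.1.1 Random Mixing Weights

Rates for weights drawn from a known or Dirichlet law are given by Nguyen (2015), Wang (2019), Do et al. (2025), and Nguyen and Ho (2026). In those models a positive fraction of the corpus is informative about the topics. Under (A3), identification may rest on a bounded number of documents, so those results do not apply.

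#### 1.1.2 Separable Models

With anchor words, the minimax $\ell_1$ rate is $\sqrt{V/(nd)}$ up to logarithms (Bing et al., 2020; Ke and Wang, 2024). With pure documents, Klopp et al. (2023) obtain nearly optimal rates for $W$. For a simplex with a data point at each vertex and Gaussian noise of level $\sigma$, Jin et al. (2024) combine projection with local averaging. They obtain upper bounds of order $\sigma\sqrt{\log d}$, with improvements when pure points are plentiful.

The scalar problem closest to ours is estimation of the smallest of $d$ Gaussian means. Its minimax rate is $\sigma\sqrt{\log d}$ (Carpentier et al., 2021).

#### 1.1.3 Sufficiently Scattered Weights

Noiseless identifiability by volume minimization is due to Fu et al. (2015) and Lin et al. (2015). Javadi and Montanari (2020) prove stability of an archetypal estimator under a different uniqueness assumption. Under an expanded SS condition, Barbarino et al. (2025) show that perturbations of size $\epsilon$ move the minimum-volume solution by $O(\sqrt\epsilon)$, with a better bound close to separability. Li et al. (2026) give non-asymptotic bounds for a minimum-volume estimator and leave the noisy minimax rate open. We know of no earlier exact minimax constant for this problem, even with pure documents.

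### 1.2 Summary of Contributions

First, Theorem 1 replaces (1) by $D(\sqrt{\log d/n}+\beta)$. It removes the factors $s$ and $\log n$, the positivity in (A1), and all of (A2). It also covers growing vocabularies with constants free of $V$. Theorem 2 shows that the resulting rate is optimal for every $n$, $d$ and $V$.

Second, Theorem 3 gives the exact asymptotic minimax risk, in the loss used by CHYL, for every SS configuration. This is our main result. Its key step is a denoising rule (Lemma A.3) that moves each relevant observation next to a true mean, by no more than the maximal noise level. This reduces estimation to a deterministic problem.

Third, Proposition 3 shows that (1) fails for the integrated likelihood estimator when $d\gg\sqrt{n\log n}$. Along the way, Proposition 1 confirms the conjecture of CHYL that the SS condition implies its perturbed version.

Several ingredients are borrowed. The two-stage view and the determinant argument in Lemma A.2 come from CHYL, who build on Fu et al. (2015). Hiding one observation among many is a classical lower-bound device (Ingster and Suslina, 2003). Expressing an exact constant through optimal recovery follows Donoho (1994). The denoising rule is a finite-difference relative of Tweedie's formula (Efron, 2011), and the bound on its displacement parallels one in Jiang and Zhang (2009).

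### 1.3 Notation and Organization

We write $\Delta^{k-1}$ for the probability simplex, $e_f$ for the coordinate vectors and $\operatorname{Conv}(W)$ for the convex hull of the columns of $W$. Vector inequalities are entrywise, and $x_S$ is the subvector indexed by $S$. With $\Pi$ ranging over permutation matrices and $\|\cdot\|_2$ the spectral norm, the losses are
$$\mathcal D(C,C')=\min_\Pi\|C-C'\Pi\|_2,\qquad \mathcal D_1(C,C')=\min_\Pi\max_f\|(C-C'\Pi)e_f\|_1 .$$
CHYL use $\mathcal D$. Note that $\mathcal D\le\sqrt k\,\mathcal D_1$ and $\mathcal D_1\le2$. The number $k$ is known and fixed throughout.

Section 2 treats the scattering conditions and Section 3 defines the estimator. Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the supplementary material.

## 2 The Scattering Conditions

Let $\mathcal K=\{x\in\mathbb R^k:\|x\|_2\le\mathbf 1^Tx\}$. We use the definitions of CHYL.

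**Definition 1.** Consider the following conditions on a column-stochastic matrix $W$.

- **(S1)** If $x^TW\ge0$, then $x\in\mathcal K$.
- **(S2)** If $x^TW\ge0$ and $\|x\|_2=\mathbf 1^Tx$, then $x=te_f$ for some $f$ and $t\ge0$.
- **(S3)** If $x^TW\ge-\alpha\|x\|_2$ and $\big|\|x\|_2-\mathbf 1^Tx\big|\le\alpha\|x\|_2$, then $\|x-te_f\|_2\le\beta t$ for some $f$ and $t\ge0$.

The matrix is *SS* if it satisfies (S1) and (S2). It is *$(\alpha,\beta)$-SS* if it satisfies (S1) and (S3).

**Proposition 1.** *Let $P$ be an SS matrix. There are $\epsilon_0,L>0$, depending only on $P$, such that every $W$ with $\operatorname{Conv}(W)\supseteq\operatorname{Conv}(P)$ is $(\epsilon,L\epsilon)$-SS for all $0\le\epsilon\le\epsilon_0$.*

A minimax statement needs a class with a uniform degree of scattering. For an SS matrix $P=(p_1,\dots,p_s)$ we use
$$\mathcal W_d(P)=\{W\in\mathbb R^{k\times d}\text{ column-stochastic}:\ \operatorname{Conv}(W)\supseteq\operatorname{Conv}(P)\}.$$
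This class contains every $W$ that has $P$ as a submatrix, as in (A3). The choice $P=I_k$ gives the corpora with a pure document for each topic.

## 3 Two-Stage Minimum-Volume Estimation

Split each document into halves of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ words. Let $\hat U'$ and $\hat U''$ be the two matrices of word frequencies.

**First stage: the affine hull.** For $z\in\mathbb R^d$ put $\psi(z)=\sqrt{\log d}\,\|z\|_1+\sqrt V\,\|z\|_2$. The $k$-dimensional subspaces of $\mathbb R^V$ that contain a probability vector form a compact family. Let $\hat{\mathcal L}$ minimize over this family the continuous function
$$\mathcal L\mapsto\sup_{z\ne0}\frac{\operatorname{dist}_{\ell_1}(\hat U'z,\mathcal L)}{\psi(z)}. \tag{2}$$
Fix a probability vector $u_*\in\hat{\mathcal L}$ and put $\hat{\mathcal A}=\{x\in\hat{\mathcal L}:\mathbf 1^Tx=1\}$.

By Auerbach's lemma and the Hahn–Banach theorem, there are a basis $b_1,\dots,b_{k-1}$ of $\hat{\mathcal L}\cap\mathbf 1^\perp$ and vectors $a_j\in\mathbb R^V$ with $\|b_j\|_1=\|a_j\|_\infty=1$ and $a_j^Tb_l=\delta_{jl}$. The map
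$$\pi(x)=u_*+\sum_{j=1}^{k-1}a_j^T(x-u_*)\,b_j$$
is an affine projection onto $\hat{\mathcal A}$, and it is $(k-1)$-Lipschitz in $\ell_1$.

**Second stage: the vertices.** Take a simplex of minimum volume in $\hat{\mathcal A}$ that contains $\pi(\hat u_1''),\dots,\pi(\hat u_d'')$. Replace each vertex by a nearest point of $\Delta^{V-1}$ in $\ell_1$. These $k$ points are the columns of $\hat C$.

If $n=1$, or if the projected points do not affinely span $\hat{\mathcal A}$, let $\hat C$ be any fixed column-stochastic matrix. The estimator uses only the data and $k$.

## 4 Finite-Sample and Minimax Analysis

### 4.1 Error Bound and Optimal Rate

**Assumptions.**

- **(B1)** $\|Cx\|_1\ge\kappa\|x\|_1$ for all $x\in\mathbb R^k$, where $\kappa>0$.
- **(B2)** Some $m$ columns of $W$ form a matrix $W_T$ with $W_TW_T^T\succeq\lambda mI_k$, where $\lambda>0$.
- **(B3)** $W$ is $(\alpha,\beta)$-SS.

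Assumption (B1) quantifies full rank and allows zero entries. Assumption (B2) is no restriction, because (B3) implies it with $m=k$ and $\lambda$ depending only on $k$ (Lemma A.1). A larger $m$ improves the bound, and (A2) gives $m=d$.

**Theorem 1.** *There is $D=D(k,\kappa,\lambda)$ with the following property. Let $c\ge1$, and suppose (B1)–(B3) hold with $\alpha\ge D\sqrt{c\log d/n}$. Then, with probability at least $1-2d^{-c}$,*
$$\mathcal D_1(\hat C,C)\le D\sqrt{\frac{c\,(\log d+V/m)}{n}}+D\beta .$$

For fixed $V$, taking $c$ proportional to $\log(n\vee d)/\log d$ gives (1) without the factors $s$, with failure probability any fixed negative power of $n\vee d$.

**Theorem 2 (Minimax rate).** *Fix an SS matrix $P$, $0<\kappa\le1/3$ and $0<\lambda\le1/(8k)$. Let $\Theta$ be the set of pairs $(C,W)$ satisfying (B1), (B2) and $W\in\mathcal W_d(P)$. For all $n\ge1$, $V\ge k$ and $k\le m\le d$,*
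$$\inf_{\check C}\sup_\Theta\mathbb E\,\mathcal D_1(\check C,C)\asymp1\wedge\left(\sqrt{\frac{\log d}{n}}+\sqrt{\frac{V}{nm}}\right).$$
*The infimum is over all estimators, and the constants depend only on $P,\kappa,\lambda$. The estimator $\hat C$ attains the rate.*

### 4.2 The Exact Minimax Risk

Now fix $V$ and an SS matrix $P$, and put
$$\rho=\sqrt{2\log d/n},\qquad \mathbb H=\{H\in\mathbb R^{k\times k}:\mathbf 1^TH=0\},\qquad S_j=\{f:(p_j)_f=0\}.$$
Let $\mathcal C_+$ be the set of column-stochastic $V\times k$ matrices of rank $k$ with positive entries. For $C\in\mathcal C_+$ and $w\in\Delta^{k-1}$, the Fisher norm on $\mathbf 1^\perp$ is given by
$$|x|_{C,w}^2=\sum_v\frac{(Cx)_v^2}{(Cw)_v}.$$

**Definition 2.** A nonempty set $\mathcal H\subseteq\mathbb H$ is *confusable at $C$* if, for every $H\in\mathcal H$ and every $j\le s$, there is $z\in\mathbf 1^\perp$ such that
$$|z-Hp_j|_{C,p_j}\le1\qquad\text{and}\qquad z_{S_j}\ge(H'p_j)_{S_j}\quad\text{for all }H'\in\mathcal H. \tag{3}$$
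The *radius* of $\mathcal H$ is $\min_{H_0\in\mathbb H}\sup_{H\in\mathcal H}\|C(H-H_0)\|_2$, and a minimizer $H_0$ is a *centre*. Let $J_P(C)$ be the supremum of the radii of all sets confusable at $C$.

To interpret (3), regard $C(I+\rho H)$, $H\in\mathcal H$, as competing topic matrices. To first order, the point $C(p_j+\rho z)$ lies in all of their simplices. A large group of documents at that point produces a cloud of observations of Fisher radius $\rho$. The cloud conceals the document $C(I+\rho H)p_j$, which would otherwise distinguish $H$ from its competitors.

**Assumption.**

- **(B4)** $\mathcal C\subset\mathcal C_+$ is nonempty, compact and equal to the closure of its interior in $\mathcal C_+$. Whenever $C$ and $C\Pi$ both lie in $\mathcal C$, we have $\operatorname{Conv}(\Pi P)=\operatorname{Conv}(P)$.

The last requirement concerns only the labelling of topics. It is automatic if $\operatorname{Conv}(P)$ is invariant under permutations. For arbitrary $P$, every sufficiently small closed ball satisfies (B4), so the theorem also gives the local minimax risk at each $C\in\mathcal C_+$.

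**Theorem 3 (Exact risk).** *Let $P$ be SS and assume (B4). If $d\to\infty$ and $\log d/n\to0$, then*
$$\inf_{\check C}\ \sup_{C\in\mathcal C,\ W\in\mathcal W_d(P)}\mathbb E\,\mathcal D(\check C,C)=\Big(\max_{C\in\mathcal C}J_P(C)+o(1)\Big)\sqrt{\frac{2\log d}{n}} .$$

The lower bound uses only matrices $W$ that contain the columns of $P$ and satisfy (A2) with a constant depending on $P$. It therefore holds within the assumptions of CHYL.

The next proposition describes the constant. For $f\in S_j$, put $\sigma_{jf}=\max\{x_f:x\in\mathbf 1^\perp,\ |x|_{C,p_j}\le1\}$.

**Proposition 2.** *(i) $J_P$ is finite, positive and continuous on $\mathcal C_+$.*

*(ii) If $P$ has exactly $k(k-1)$ zeros, with at most one in each column, then*
$$J_P(C)=\tfrac12\max\big\{\|CH\|_2:\ H\in\mathbb H,\ |(Hp_j)_f|\le\sigma_{jf}\text{ for all }j\text{ and }f\in S_j\big\}.$$

Part (ii) covers the six-document design in the simulations of CHYL. For two topics and $P=I_2$ it gives
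$$J_P(C)=\frac{\|c_1-c_2\|_2}{2}\sqrt{\frac1{\chi^2(c_1\|c_2)}+\frac1{\chi^2(c_2\|c_1)}} .$$

### 4.3 Comparison with the Integrated Likelihood Estimator

The estimator $\hat C_{\rm IL}$ of CHYL maximizes $\prod_i\int_{\Delta^{k-1}}f_i(Cw)\,dw$, where $f_i$ is the likelihood of document $i$.

**Proposition 3.** *Let $V=k=2$, and identify a word distribution with the probability of the first word. Let the topics be $1/4$ and $3/4$. Let $u_1=1/4$ and $u_2=3/4$, and let the remaining $u_i$ alternate between $3/8$ and $5/8$. If $n\to\infty$, $d/\sqrt{n\log n}\to\infty$ and $\log d/n\to0$, then with probability tending to one*
$$\mathcal D(\hat C_{\rm IL},C)\ge\frac1{200}\Big(1\wedge\frac dn\Big).$$

This example satisfies (A1)–(A3) with $s=2$ and $\beta\asymp\sqrt{\log(n\vee d)/n}$, yet its error is of larger order than (1). For $d=n$ the estimator is inconsistent. Theorems 4 and 7 of CHYL, as stated in the arXiv version, therefore need a further assumption.

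The gap is in the proof of their Lemma E.2. It asserts that if one document is far from the fitted simplex, then a constant fraction of the documents are. The argument given there controls distance to the affine hull, but not distance to the simplex within that hull.

## 5 Discussion

Under scattering alone, additional documents can make estimation harder, because they can conceal the few documents that identify the topics. Theorem 3 measures this effect exactly. Additional documents help with the vocabulary term in Theorem 2, but not with the first term. These are worst-case statements, and particular designs may be easier.

Three limitations remain. We do not track the dependence on $k$. We make no claim of computational efficiency. Finally, the estimator attaining the exact constant needs a fixed $V$ and knowledge of $P$ and $\mathcal C$, whereas the rate-optimal estimator $\hat C$ needs none of these.

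---

# Supplementary Material

Section A proves the theorems. The lemmas stated there, and the three propositions, are proved in Section B.

## A Proofs of Main Theorems

### A.1 Proof of Theorem 1

**Lemma A.1.** *If $W$ satisfies (S1), then some $k$ of its columns form a matrix whose smallest singular value is at least a positive constant depending only on $k$.*

**Lemma A.2.** *There is $K_0=K_0(k)$ with the following property. Let $W$ be $(\alpha,\beta)$-SS. Let $\tilde W$ have unit column sums and satisfy $\max_i\|\tilde w_i-w_i\|_2\le\eta$. Suppose $K_0\eta\le\alpha\wedge1$ and $K_0\beta\le1$. Then $\tilde W$ has rank $k$, and $|\det B|$ attains its maximum over*
$$\{B\in\mathbb R^{k\times k}:\ \mathbf 1^TB=\mathbf 1^T,\ B\tilde W\ge0\}.$$
*Every maximizer is invertible and satisfies $\min_\Pi\|B^{-1}-\Pi\|_2\le K_0\beta$.*

We bound the subspace error, then the error of the projected documents, and then apply Lemma A.2. Put $r=\sqrt{(\log d+V/m)/n}$. Implied constants depend only on $k,\kappa,\lambda$. Since $\mathcal D_1\le2$, we may assume that $\sqrt c\,r$ and $\beta$ are smaller than any given such constant. In particular $n\ge2$, so each half has at least $n/3$ words.

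*Step 1: the subspace.* Let $\Xi=\hat U'-U$ and $n'=\lfloor n/2\rfloor$. Fix $a\in\{\pm1\}^V$. The variables $\zeta_i=\sqrt{n'}\,a^T\Xi e_i$ are independent, and Hoeffding's inequality gives $\mathbb P(|\zeta_i|>x)\le2e^{-x^2/2}$.

Put $\tau=\sqrt{2\log(2d)}$ and $X_i=(|\zeta_i|-\tau)_+$. Then $\mathbb P(X_i>x)\le e^{-x^2/2}/d$ for $x\ge0$, so
$$\mathbb Ee^{X_i^2/4}\le1+\frac1d\int_0^\infty\frac x2e^{-x^2/4}dx=1+\frac1d .$$
By Markov's inequality and a union bound over $a$, with probability at least $1-d^{-c}$ we have $\sum_iX_i^2\le4(V+1+c\log d)$ for all $a$.

Now $|\sum_iz_i\zeta_i|\le\tau\|z\|_1+\|X\|_2\|z\|_2$ and $\|z\|_2\le\|z\|_1$. On this event, therefore,
$$\|\Xi z\|_1\le O(\sqrt{c/n})\,\psi(z)\qquad\text{for all }z\in\mathbb R^d.$$
The column space of $C$ is a candidate in (2). The triangle inequality thus gives $\operatorname{dist}_{\ell_1}(Uz,\hat{\mathcal L})\le O(\sqrt{c/n})\psi(z)$ for all $z$.

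Take $z=W_T^T(W_TW_T^T)^{-1}e_f$, extended by zeros. Then $Uz=c_f$, $\|z\|_2\le(\lambda m)^{-1/2}$ and $\|z\|_1\le\lambda^{-1/2}$. Hence $\operatorname{dist}_{\ell_1}(c_f,\hat{\mathcal L})=O(\sqrt c\,r)$.

*Step 2: the projected documents.* If $x\in\hat{\mathcal L}$, then $x+(1-\mathbf 1^Tx)u_*\in\hat{\mathcal A}$. So $c_f$ is at most twice as far from $\hat{\mathcal A}$ as from $\hat{\mathcal L}$. Also $\|\pi(x)-x\|_1\le k\operatorname{dist}_{\ell_1}(x,\hat{\mathcal A})$. The matrix $\tilde C=(\pi(c_1),\dots,\pi(c_k))$ therefore satisfies
$$\max_f\|\tilde c_f-c_f\|_1=O(\sqrt c\,r),\qquad\|\tilde Cx\|_1\ge\tfrac\kappa2\|x\|_1. \tag{A.1}$$
Its columns affinely span $\hat{\mathcal A}$. We may thus write $\pi(\hat u_i'')=\tilde C\tilde w_i$ with $\mathbf 1^T\tilde w_i=1$, while $\pi(u_i)=\tilde Cw_i$.

The $a_j$ are independent of $\hat U''$. By Hoeffding's inequality, with conditional probability at least $1-d^{-c}$,
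$$\max_i\|\tilde w_i-w_i\|_1\le\frac{2k}\kappa\max_{i,j}|a_j^T(\hat u_i''-u_i)|=O\big(\sqrt{c\log d/n}\big).$$

*Step 3: the simplex.* For large $D$, Lemma A.2 applies. The simplices in $\hat{\mathcal A}$ that contain the projected points have vertex matrices $\tilde CB^{-1}$, with $B$ invertible and feasible in that lemma. Their volumes are proportional to $1/|\det B|$. By the lemma and (A.1), the vertices of a minimizer are within $O(\sqrt c\,r+\beta)$ of the topics in $\ell_1$, up to permutation. The final projection onto $\Delta^{V-1}$ at most doubles this error. ∎

### A.2 Proof of Theorem 2

*Step 1: upper bound.* Apply Theorem 1 and Proposition 1 with $\alpha=D\sqrt{c\log d/n}$ and $\beta=L\alpha$. If $\alpha>\epsilon_0$, use $\mathcal D_1\le2$ instead. For some $D'=D'(P,\kappa,\lambda)$ and all $c\ge1$, we obtain
$$\mathbb P\big(\mathcal D_1(\hat C,C)>D'\sqrt c\,r\big)\le2d^{-c},\qquad\text{and hence}\qquad\mathbb E\,\mathcal D_1(\hat C,C)^2=O(r^2). \tag{A.2}$$

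*Step 2: the term $\sqrt{\log d/n}$.* Let $c_1=(e_1+e_2)/2$ and $c_f=e_f$ for $f\ge2$. For $0<t\le1/3$, let $C'$ differ from $C$ only in its first column, $c_1'=c_1+t(c_1-c_2)$. Both matrices satisfy (B1) with $\kappa=1/3$, and $\mathcal D_1(C,C')=t$.

Under the null hypothesis the topic matrix is $C$, and the documents are pure with topics assigned cyclically. There are $M=\lceil d/k\rceil$ documents on topic 1. Under the alternative, one of these, chosen uniformly, has distribution $c_1'$ instead.

The alternative is a mixture of models with topic matrix $C'$, because $c_1=(c_1'+tc_2)/(1+t)$. Every weight matrix involved contains the columns of $I_k$, so it lies in $\mathcal W_d(P)$. Each complete cycle of $k$ columns is within $1/2$ of $I_k$ in spectral norm. The first $m$ columns therefore satisfy (B2), since $\lfloor m/k\rfloor/4\ge m/(8k)$.

We have $\chi^2(c_1'\|c_1)=t^2$, so the $\chi^2$ divergence of the mixture from the null is $((1+t^2)^n-1)/M$. For $t^2=\frac19\wedge\frac{\log(1+M)}n$ this is at most $1$, and the total variation distance is at most $1/2$. Le Cam's two-point argument gives a risk of at least $t/8\gtrsim1\wedge\sqrt{\log d/n}$.

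*Step 3: the term $\sqrt{V/(nm)}$.* If $V=k$, Step 2 covers this term. Otherwise let $c_1$ be an arbitrary distribution on the first $V-k+1\ge V/k$ words, and let the other topics be point masses on the remaining words. Make the first $m$ documents pure and cyclic, and the rest pure on topic 2. These models lie in $\Theta$, and at most $nm$ words are drawn from $c_1$.

Given $\check C$, estimate $c_1$ by the column with the most mass on the first $V-k+1$ words. If $\mathcal D_1(\check C,C)<1$, this is the column matched to $c_1$. Its error is therefore always at most $2\mathcal D_1(\check C,C)$. The claim follows from the classical fact that estimating a distribution on $N\ge2$ letters from $M'$ draws has minimax $\ell_1$ risk of order $1\wedge\sqrt{N/M'}$ (see Han et al., 2015). ∎

### A.3 Proof of Theorem 3: Lower Bound

We turn a confusable set into statistically indistinguishable mixtures. By (B4) and the continuity of $J_P$, it suffices to prove the bound with $J_P(C)$ for a fixed interior point $C$ of $\mathcal C$.

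*Step 1: the hypotheses.* Fix $r_0<J_P(C)$. Confusable sets are bounded, and their nonempty subsets are confusable. So there is a finite confusable set $\{H_1,\dots,H_N\}$ of radius greater than $r_0$. Let $z_{aj}$ satisfy (3) for $H_a$ and $j$.

Multiply all $H_a$ and $z_{aj}$ by a number slightly less than one. Then add a small positive multiple of $\mathbf 1/k-p_j$ to $z_{aj}$. The radius still exceeds $r_0$, and for some $\gamma>0$,
$$|z_{aj}-H_ap_j|_{C,p_j}^2\le1-3\gamma,\qquad(z_{aj}-H_bp_j)_f>0\quad\text{for all }a,b,j\text{ and }f\in S_j .$$

Put $C_a=C(I+\rho H_a)$ and $v_{aj}=C(p_j+\rho z_{aj})$. For small $\rho$ we have $C_a\in\mathcal C$. Moreover $v_{aj}\in\operatorname{Conv}(C_b)$ for every $b$, because
$$(I+\rho H_b)^{-1}(p_j+\rho z_{aj})=p_j+\rho(z_{aj}-H_bp_j)+O(\rho^2)\ge0 .$$

Form $Ns$ blocks of $M=\lfloor d/(Ns)\rfloor$ documents. Under the law $Q_0$, the documents in block $(a,j)$ have distribution $v_{aj}$, and leftover documents have distribution $v_{11}$. To obtain $Q_a$, choose one document uniformly and independently from each of the blocks $(a,1),\dots,(a,s)$. Give the document chosen from block $(a,j)$ the distribution $C_ap_j$.

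Then $Q_a$ is a mixture of models with topic matrix $C_a$ whose weight matrices contain $P$. A fraction $1/s+o(1)$ of the weights is attached to each $p_j$ and lies within $O(\rho)$ of it, so (A2) holds as well.

*Step 2: indistinguishability.* Let $\ell$ be the log-likelihood ratio of $C_ap_j$ to $v_{aj}$ for one document. It is a sum of $n$ independent terms of size $O(\rho)$. Under $C_ap_j$ its variance is $O(\log d)$, and its mean is
$$\tfrac12n\rho^2\big(|z_{aj}-H_ap_j|^2_{C,p_j}+o(1)\big)\le(1-2\gamma)\log d .$$
So the probability $\delta$, under $C_ap_j$, that $\ell>(1-\gamma)\log d$ tends to zero.

Truncate each $e^{\ell_i}$ at this level by setting it to zero on that event. Under $Q_0$ the truncated variable has mean $1-\delta$ and second moment at most $d^{1-\gamma}$. Hence
$$\mathbb E_{Q_0}\Big|\frac1M\sum_{i=1}^Me^{\ell_i}-1\Big|\le2\delta+\sqrt{d^{1-\gamma}/M}\to0 .$$
Summing over the $s$ modified blocks gives $\mathrm{TV}(Q_a,Q_0)\to0$.

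*Step 3: the risk.* Let $\check C$ be any estimator. Put $G=(\check C\Pi-C)/\rho$ if some $\Pi$ makes the norm of this matrix at most $2\max_a\|CH_a\|_2$, and put $G=0$ otherwise. For small $\rho$,
$$\mathcal D(\check C,C_a)\ge\rho\|G-CH_a\|_2 .$$
In the first case this holds because the columns of $C$ are distinct, and in the second it follows from the triangle inequality.

Since $G$ is bounded, Step 2 and Jensen's inequality give
$$\max_a\mathbb E_{Q_a}\|G-CH_a\|_2\ge\max_a\|\mathbb E_{Q_0}G-CH_a\|_2-o(1).$$
Project the columns of $\mathbb E_{Q_0}G$ orthogonally onto $\{Cx:x\in\mathbf 1^\perp\}$. This yields a matrix $CH_0$ with $H_0\in\mathbb H$ and increases none of the norms. The right-hand side is therefore at least $r_0-o(1)$. ∎

### A.4 Proof of Theorem 3: Upper Bound

We first describe the denoising rule. Let $Y_i$ be at most $d$ points of a Euclidean space $(\mathbb R^q,|\cdot|)$. Fix $0<\eta\le1/40$, and put $K=\eta^{-1/2}$ and $N_l=\#\{l':|Y_{l'}-Y_l|\le4\eta\}$. Define
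$$l(i)\in\arg\max_l\big\{\log_dN_l-K|Y_l-Y_i|^2\big\},\qquad Z_i=Y_i+(K+1)(Y_{l(i)}-Y_i). \tag{A.3}$$

**Lemma A.3 (Denoising).** *Suppose $Y_i=\mu_i+\xi_i$, where the $\mu_i$ are arbitrary fixed points and the $\xi_i$ are independent with*
$$\mathbb P(|\xi_i|\ge t)\le d^{-t^2+\eta}\ \ (0\le t\le2),\qquad\mathbb P(|\xi_i-x|\le\eta)\ge d^{-|x|^2-\eta}\ \ (|x|\le2). \tag{A.4}$$
*If $d\ge d_0(q,\eta)$, then with probability at least $1-d^{-\eta/2}$, every $i$ with $|Y_i|\le\log d$ satisfies*
$$\min_l|Z_i-\mu_l|\le12\eta^{1/4},\qquad|Z_i-Y_i|\le1+14\eta^{1/4}.$$

**Lemma A.4.** *Let $d\to\infty$ and $\rho\to0$. Let $\rho\xi$ be the mean of $(1+o(1))n$ i.i.d. centred vectors in $\mathbb R^q$ that are bounded by a constant and have covariance $I+o(1)$. For each fixed $\eta>0$, the vector $\xi$ eventually satisfies (A.4). This holds uniformly over any family of laws for which the hypotheses hold uniformly.*

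The proof has four steps. We build a pilot estimate, denoise in its coordinates, form a confusable confidence set, and report the centre of that set.

It suffices to work along an arbitrary sequence of parameters in the class. Fix $\eta$ and put $\epsilon=\eta^{1/4}$ and $\nu=\rho^{1/4}\vee(\log d)^{-1/2}$, so that $\nu\to0$. Split each document into two parts of $\lceil\nu n\rceil$ words and a third part of $(1-o(1))n$ words. Denote their frequencies by $\hat u_i^{(1)},\hat u_i^{(2)},\hat u_i^{(3)}$.

*Step 1: a pilot estimate.* By compactness and Lemma A.1, the bound (A.2) applies with $m=k$. Compute the estimator of Section 3 from the first parts, and let $C'$ be a member of $\mathcal C$ nearest to it in $\mathcal D$. Then $\|C'-C\Pi\|_2=O_P(\rho/\sqrt\nu)$ for some $\Pi$.

Disjoint compact sets are a positive distance apart. So, with probability tending to one, $\mathcal C\cap\mathcal C\Pi\ne\emptyset$, and then $\Pi$ preserves $\operatorname{Conv}(P)$ by (B4). Relabel $(C,W)$ as $(C\Pi,\Pi^TW)$. We still have $W\in\mathcal W_d(P)$.

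Choose $k$ documents that maximize the smallest singular value of their first-part frequency matrix. Let $U_0$ be the matrix of their true distributions, and $\hat U_0$ the matrix of their second-part frequencies. We have $\max_i\|\hat u_i^{(1)}-u_i\|_2=O_P(\rho/\sqrt\nu)$. By Lemma A.1, with probability tending to one, $C=U_0A$ for a bounded matrix $A$ with unit column sums.

The choice of documents is independent of the second parts. Hence
$$\hat U_0A=C+O_P((\nu n)^{-1/2})=C+o_P(\rho),$$
where we used $\nu\log d\to\infty$.

Obtain $\bar C$ by projecting the columns of $C'$ orthogonally onto the affine hull of the columns of $\hat U_0$. Then $\bar C-C=O_P(\rho/\sqrt\nu)$. With probability tending to one, $\bar C$ lies in $\mathcal C_+$ and its columns affinely span that hull. Expressing $\hat U_0A$ in these coordinates gives
$$C=\bar C(I+\rho H^*)+o(\rho),\qquad H^*\in\mathbb H,\qquad\|H^*\|_2\le1/\nu . \tag{A.5}$$

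Let $\mathcal G\subset\Delta^{k-1}$ be a $\nu^2$-net with $O(\log^kd)$ points, and let $g_i\in\mathcal G$ minimize $\|\bar Cg-\hat u_i^{(1)}\|_2$. Since $\rho/\sqrt\nu\le\nu^{7/2}$, with probability tending to one
$$\max_i\|g_i-w_i\|_2=O(\nu^2). \tag{A.6}$$
In Steps 2 and 3 we condition on the first two parts. We work on an event of probability $1-o(1)$ on which $\bar C-C'=o(1)$, (A.5) and (A.6) hold with deterministic error bounds.

*Step 2: denoising.* Fix $j$ with $S=S_j\ne\emptyset$. Since $|S|<k$, the map $x\mapsto x_S$ sends $\mathbf 1^\perp$ onto $\mathbb R^S$. For $w\in\Delta^{k-1}$ define
$$|y|_{w,S}=\min\{|x|_{\bar C,w}:\ x\in\mathbf 1^\perp,\ x_S=y\}.$$
These are Euclidean norms, uniformly equivalent to $\|\cdot\|_2$ and uniformly continuous in $w$. The function $(w,y)\mapsto|y|^2_{w,S}$ is jointly convex, because $a^2/b$ is jointly convex for $b>0$ and partial minimization preserves convexity.

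Let $\hat x_i$ minimize $\sum_v(\hat u_i^{(3)}-\bar Cx)_v^2/(\bar Cg_i)_v$ subject to $\mathbf 1^Tx=1$, and put $Y_i=(\hat x_i)_S/\rho$. To write this explicitly, let the columns of $R$ be a basis of $\mathbf 1^\perp$. With $g=g_i$, $\Lambda=\operatorname{diag}(\bar Cg)$ and $\mathcal I=(\bar CR)^T\Lambda^{-1}\bar CR$, we have
$$\hat x_i=g+R\,\mathcal I^{-1}(\bar CR)^T\Lambda^{-1}(\hat u_i^{(3)}-\bar Cg).$$
By (A.5), $\mathbb E\hat x_i=(I+\rho H^*)w_i+o(\rho)$. Together with (A.6), this gives, uniformly in $i$,
$$\mu_i:=\mathbb EY_i=(w_i)_S/\rho+(H^*g_i)_S+o(1). \tag{A.7}$$

The indicator vector of one word has covariance $\Lambda-\bar Cg(\bar Cg)^T+o(1)$, and $(\bar CR)^T\Lambda^{-1}\bar Cg=R^T\mathbf 1=0$. So $\rho(Y_i-\mu_i)$ is a mean of bounded i.i.d. centred vectors with covariance $R_S\mathcal I^{-1}R_S^T+o(1)$, where $R_S$ consists of the rows of $R$ in $S$. The inverse of $R_S\mathcal I^{-1}R_S^T$ is the matrix of the quadratic form $|\cdot|_{g,S}^2$. Lemma A.4 therefore gives (A.4) in the norm $|\cdot|_{g,S}$.

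Apply (A.3) separately to each group $\{i:g_i=g\}$, using that group's norm. Call $i$ *active* if $|Y_i|_{g_i,S}\le\log d$. There are only $O(\log^kd)$ groups. By Lemma A.3, (A.7) and $W\ge0$, with probability tending to one every active $i$ satisfies
$$Z_i\ge(H^*g_i)_S-O(\epsilon)\mathbf 1,\qquad|Z_i-Y_i|_{g_i,S}\le1+14\epsilon . \tag{A.8}$$
The implied constant does not depend on $\epsilon$.

*Step 3: a confusable confidence set.* Let $\mathcal Z_j$ be the set of sums $\sum_i\theta_iZ_i$, where $\theta$ is a probability vector on the active documents with $\|\sum_i\theta_ig_i-p_j\|_2\le\nu^{3/2}$. We claim that, for a constant $A_1=A_1(\mathcal C,P)$ and with probability tending to one, $H=H^*$ has the following two properties:

- **(a)** every $z\in\mathcal Z_j$ satisfies $z+A_1\epsilon\mathbf 1\ge(Hp_j)_S$;
- **(b)** some $z\in\mathcal Z_j$ satisfies $|z-(Hp_j)_S|_{p_j,S}\le1+15\epsilon$.

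Property (a) follows by averaging (A.8), since $\|H^*\|_2\nu^{3/2}\to0$.

For (b), use Carathéodory's theorem to write $p_j=\sum_{i\in I_j}\theta_iw_i$ with $|I_j|\le k$ and $\theta_i>0$. The set $I_j$ does not depend on the third parts, and $(w_i)_S=0$ for $i\in I_j$. Since $\mathbb E\|Y_i-\mu_i\|_2^2=O(1/\log d)$, equation (A.7) gives $Y_i=(H^*g_i)_S+o_P(1)$ for these documents. They are active because $1/\nu\le\sqrt{\log d}$. By (A.8),
$$|Z_i-(H^*g_i)_S|_{g_i,S}\le1+14\epsilon+o_P(1),\qquad i\in I_j .$$
Put $z=\sum_i\theta_iZ_i$ and $\bar g=\sum_i\theta_ig_i=p_j+O(\nu^2)$, so that $z\in\mathcal Z_j$. Joint convexity gives the same bound for $|z-(H^*\bar g)_S|_{\bar g,S}$. Replacing $\bar g$ by $p_j$ changes this quantity by $o_P(1)$, which proves (b).

Let $\hat{\mathcal H}$ be the set of all $H\in\mathbb H$ that satisfy (a) and (b) for every $j$ with $S_j\neq\emptyset$. It is a function of the data, and it contains $H^*$ with probability tending to one.

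Given $H\in\hat{\mathcal H}$ and such a $j$, take $z$ as in (b). By (a), the vector $z+A_1\epsilon\mathbf 1$ dominates $(H'p_j)_S$ for *all* $H'\in\hat{\mathcal H}$. It lies within $1+A_2\epsilon$ of $(Hp_j)_S$ in the norm $|\cdot|_{p_j,S}$, for some $A_2=A_2(\mathcal C,P)$. By the definition of that norm, it extends to a vector of $\mathbf 1^\perp$ at the same Fisher distance from $Hp_j$. When $S_j=\emptyset$, condition (3) is trivial. Thus $\hat{\mathcal H}/(1+A_2\epsilon)$ is confusable at $\bar C$.

Let $\hat H$ be a centre of $\hat{\mathcal H}$ at $\bar C$, and put $C^\circ=\bar C(I+\rho\hat H)$. By (A.5) and the continuity of $J_P$, with probability tending to one
$$\mathcal D(C^\circ,C)\le\rho\,(1+A_2\epsilon)J_P(\bar C)+o(\rho)\le\rho\,(1+A_2\epsilon)\max_{\mathcal C}J_P+o(\rho). \tag{A.9}$$

*Step 4: expected loss.* Let $\hat C$ be the estimator of Section 3, computed from all the data. Report $C^\circ$ if it is defined, is column-stochastic and satisfies $\mathcal D(C^\circ,\hat C)\le A_3\rho$. Otherwise report $\hat C$.

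For a large constant $A_3$, (A.2) and (A.9) show that $C^\circ$ is reported with probability tending to one. The loss divided by $\rho$ is always at most $A_3+\mathcal D(\hat C,C)/\rho$, which is bounded in $L^2$ by (A.2). The exceptional event therefore contributes $o(\rho)$ to the risk.

So the upper limit of the minimax risk divided by $\rho$ is at most $(1+A_2\epsilon)\max_{\mathcal C}J_P$. Letting $\epsilon\to0$ completes the proof. ∎

## B Proofs of Technical Lemmas and Propositions

### B.1 Proof of Lemma A.1

By duality, (S1) says that the cone generated by $W$ contains the dual cone $\mathcal K^*=\{x:\mathbf 1^Tx\ge\sqrt{k-1}\|x\|_2\}$. So $\operatorname{Conv}(W)$ contains the $k$ points $(\mathbf 1-e_f)/(k-1)$, whose determinant has absolute value $(k-1)^{1-k}$.

The function $|\det|$ is convex in each column. Hence some $k$ columns of $W$ have at least this absolute determinant. All singular values of that submatrix are at most $\sqrt k$, so the smallest is bounded below. ∎

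### B.2 Proof of Lemma A.2

Implied constants depend only on $k$, and $K_0$ is taken large. If $x^T\tilde W\ge0$, then $x^TW\ge-\eta\|x\|_2$. By (S1), $x+\eta\|x\|_2\mathbf 1\in\mathcal K$, and so
$$\mathbf 1^Tx\ge(1-2k\eta)\|x\|_2 . \tag{B.1}$$
Applying this to $\pm x$ shows that $\tilde W$ has rank $k$.

For a feasible $B$, let $r_f$ and $s_f$ be the Euclidean norm and the sum of row $f$. Since $\sum_fs_f=k$, (B.1) gives $\sum_fr_f\le k+O(\eta)$. The feasible set is therefore compact. It contains $(I+\eta\mathbf 1\mathbf 1^T)/(1+k\eta)$, whose determinant is $(1+k\eta)^{1-k}$.

For a maximizer, Hadamard's inequality gives $\prod_fr_f\ge1-O(\eta)$. Thus each $r_f$ is bounded above and below by positive constants. The inequality of arithmetic and geometric means gives $\sum_fr_f\ge k-O(\eta)$.

Now $s_f-r_f\ge-O(\eta)$ for each $f$, while $\sum_f(s_f-r_f)\le O(\eta)$. Hence $|s_f-r_f|\le O(\eta)r_f$. By (S3), row $f$ is within $O(\beta)$ of $t_fe_{h(f)}$ for some $t_f=O(1)$ and some index $h(f)$.

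Each column of $B$ sums to one and $\beta$ is small, so $h$ is onto. It is therefore a permutation, and $t_f=1+O(\beta)$. Thus $B$ is within $O(\beta)$ of a permutation matrix, and so is $B^{-1}$. ∎

### B.3 Proof of Lemma A.3

*Step 1: counting events.* Choose a maximal $\eta$-separated subset of $\{\mu_l\}$ and call its elements *sites*. Assign each index $l$ to a site within $\eta$ of $\mu_l$, so that every site receives at least one index. Write $d^{a(\mu)}$ for the number of indices assigned to the site $\mu$.

There are $O_{q,\eta}(\log^qd)$ sites with $|\mu|\le\log d+4$. Let $\mathcal N$ be a finite $\eta$-net of the ball $\{|x|\le2\}$, contained in that ball. Consider the following events, where $\mu$ ranges over those sites.

- **(E0)** $|\xi_l|\le2$ for all $l$.
- **(E1)** For each $t\in\eta\mathbb Z\cap[0,2]$, at most $d^{a(\mu)-t^2+2\eta}$ indices assigned to $\mu$ have $|\xi_l|\ge t$.
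- **(E2)** For each $x\in\mathcal N$ with $a(\mu)-|x|^2\ge2\eta$, at least $d^{a(\mu)-|x|^2-2\eta}$ indices assigned to $\mu$ have $|\xi_l-x|\le\eta$.

By (A.4), (E0) fails with probability at most $d^{-3+\eta}$. Each instance of (E1) fails with probability at most $d^{-\eta}$, by Markov's inequality. Each count in (E2) has mean at least $d^\eta$ times its threshold, which is at least one. By Chebyshev's inequality, each instance fails with probability at most $4d^{-\eta}$ once $d^\eta\ge2$. For large $d$, all the events hold with probability at least $1-d^{-\eta/2}$. Assume from now on that they do.

*Step 2: an upper bound on the objective.* Fix $i$ with $|Y_i|\le\log d$. Put $y=Y_i$ and $z=Y_{l(i)}$, and let $\Phi$ be the maximum in (A.3). Taking $l=i$ shows that $\Phi\ge0$. Since $N_{l(i)}\le d$, this gives $|z-y|\le1$.

Each index counted in $N_{l(i)}$ has its site within $2+5\eta\le3$ of $z$. There are at most $(1+6/\eta)^q\le d^\eta$ such sites, all of norm at most $\log d+4$. One of them, $\mu$, accounts for at least $N_{l(i)}d^{-\eta}$ of these indices, and each of those has $|\xi_l|\ge|z-\mu|-5\eta$.

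Apply (E1) with $(|z-\mu|-5\eta)_+$ rounded down to a multiple $t$ of $\eta$. Then $t^2\ge|z-\mu|^2-36\eta$, and we obtain
$$0\le\Phi\le F(z)+39\eta,\qquad\text{where}\quad F(x)=a(\mu)-|x-\mu|^2-K|x-y|^2. \tag{B.2}$$
Put $z^*=(\mu+Ky)/(K+1)$. Completing the square gives
$$F(x)=F(z^*)-(K+1)|x-z^*|^2,\qquad F(z^*)=a(\mu)-\tfrac K{K+1}|\mu-y|^2 .$$
Since $a(\mu)\le1$ and $F(z^*)\ge-39\eta$, we conclude that
$$|\mu-y|\le\sqrt{(1+\sqrt\eta)(1+39\eta)}\le1+2\eta^{1/4}\le2 . \tag{B.3}$$

*Step 3: a lower bound on the objective.* We show that
$$\Phi\ge F(z^*)-28\eta. \tag{B.4}$$
By (B.3), $|z^*-\mu|\le2$ and $|z^*-y|\le2/(K+1)$. Choose $x\in\mathcal N$ within $\eta$ of $z^*-\mu$. Then $|x|^2\le|z^*-\mu|^2+5\eta$.

If $a(\mu)-|x|^2<2\eta$, then $F(z^*)\le7\eta$, and (B.4) follows from $\Phi\ge0$.

Otherwise (E2) supplies at least $d^{a(\mu)-|x|^2-2\eta}$ points $Y_l$ within $2\eta$ of $\mu+x$. They are within $4\eta$ of one another and within $3\eta$ of $z^*$. Evaluating the objective at one of them gives
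$$\Phi\ge a(\mu)-|z^*-\mu|^2-7\eta-K(|z^*-y|+3\eta)^2\ge F(z^*)-19\eta-9K\eta^2 .$$
This proves (B.4), because $K\eta\le1$.

*Step 4: conclusion.* By (B.2) and (B.4), $(K+1)|z-z^*|^2=F(z^*)-F(z)\le67\eta$. Since $Z_i-\mu=(K+1)(z-z^*)$,
$$|Z_i-\mu|\le\sqrt{67(K+1)\eta}\le12\eta^{1/4}.$$
The site $\mu$ is one of the $\mu_l$, which gives the first claim. The second follows from (B.3). ∎

### B.4 Proof of Lemma A.4

Take any sequence of laws satisfying the hypotheses. The summands are bounded and $\log d/(\rho n)=\rho/2\to0$. A second-order expansion gives, for every $h\in\mathbb R^q$,
$$\frac1{\log d}\log\mathbb Ee^{(\log d)\,h^T\xi}=\frac{\log d}{2\rho^2n}|h|^2+o(1)\to\frac{|h|^2}4 .$$
The limit is finite and differentiable, and its Legendre transform is $|x|^2$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), for closed $F$ and open $G$,
$$\limsup\log_d\mathbb P(\xi\in F)\le-\inf_F|x|^2,\qquad\liminf\log_d\mathbb P(\xi\in G)\ge-\inf_G|x|^2 .$$
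Suppose (A.4) failed along some sequence of laws and of values $t$ or $x$. Pass to a subsequence on which $t\to t_0$ or $x\to x_0$. Taking $F=\{y:|y|\ge t_0-\eta/8\}$ or $G=\{y:|y-x_0|<\eta/2\}$ gives a contradiction. ∎

### B.5 Proof of Proposition 1

Conditions (S1) and (S3) are preserved when the convex hull grows, so it suffices to treat $W=P$. Implied constants depend on $P$.

By (S1), the polyhedron $Q=\{y:y^TP\ge0,\ \mathbf 1^Ty=1\}$ lies in the unit ball. It is thus a polytope, with vertices $q_1,\dots,q_N$. By (S2), a vertex of norm one is a coordinate vector.

Let $x$ be a unit vector satisfying the hypotheses of (S3) with $\alpha=\epsilon$. For small $\epsilon$, the point $y=(x+\epsilon\mathbf 1)/(\mathbf 1^Tx+k\epsilon)$ lies in $Q$, and $\|y-x\|_2=O(\epsilon)$. Write $y=\sum_a\theta_aq_a$ as a convex combination. Then
$$O(\epsilon)=1-\|y\|_2^2=\sum_a\theta_a(1-\|q_a\|_2^2)+\sum_{a<b}\theta_a\theta_b\|q_a-q_b\|_2^2,$$
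and all terms on the right are nonnegative.

Choose $a$ with $\theta_a\ge1/N$. There are finitely many vertices, so for small $\epsilon$ the first sum forces $\|q_a\|_2=1$. Hence $q_a=e_f$ for some $f$. The second sum gives $1-\theta_a=O(\epsilon)$. Therefore $\|x-e_f\|_2=O(\epsilon)$, and (S3) follows by homogeneity. ∎

### B.6 Proof of Proposition 2

(i) We first show that the linear map $\mathcal T:H\mapsto((Hp_j)_f)_{j\le s,\,f\in S_j}$ is injective on $\mathbb H$. If $\mathcal TH=0$, then $(I\pm tH)P\ge0$ for small $t>0$. By (S1), row $f$ of $H$, written $h_f$, satisfies
$$\|e_f+th_f\|_2+\|e_f-th_f\|_2\le2 .$$
So equality holds in the triangle inequality, and $h_f$ is a multiple of $e_f$. Thus $H$ is diagonal with zero column sums, that is, $H=0$.

If $H$ and $H'$ belong to a confusable set, (3) gives
$$|((H-H')p_j)_f|\le\sigma_{jf}\qquad\text{for all }j\text{ and }f\in S_j. \tag{B.5}$$
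Confusable sets therefore have uniformly bounded diameter, and $J_P(C)<\infty$. For $H\ne0$ and small $t>0$, the set $\{0,tH\}$ is confusable, because $x\mapsto x_{S_j}$ maps $\mathbf 1^\perp$ onto $\mathbb R^{S_j}$. So $J_P(C)>0$.

Fix $\delta>0$. For $C'$ close to $C$, the norms $|\cdot|_{C',p_j}$ and $H\mapsto\|C'H\|_2$ are within a factor $1+\delta$ of their counterparts at $C$. A set confusable at one of the two matrices becomes confusable at the other after division by $1+\delta$. Hence $J_P(C')$ and $J_P(C)$ are within a factor $(1+\delta)^2$.

(ii) Here $\mathcal T$ is bijective, since $\dim\mathbb H=k(k-1)$. By (B.5), the image of a confusable set lies in a box with side lengths $\sigma_{jf}$. Conversely, the preimage of such a box is confusable: when $S_j=\{f\}$, take $z=Hp_j+x$, where $x$ attains $\sigma_{jf}$.

Translation does not change the radius, so we may centre the box at zero. A set symmetric about zero has zero as a centre, which gives the formula. ∎

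### B.7 Proof of Proposition 3

Let $\phi_i(u)$ be $n+1$ times the binomial probability of the count observed in document $i$, and let $\hat u_i$ be the observed frequency. Then $\phi_i$ is a probability density on $[0,1]$. The standard bounds on binomial probabilities give
$$e^{-n\mathrm{KL}(\hat u_i\|u)}\le\phi_i(u)\le(n+1)e^{-n\mathrm{KL}(\hat u_i\|u)} .$$
Up to an additive constant, the integrated log-likelihood of topics $a<b$ is
$$\ell(a,b)=\sum_i\log\int_a^b\phi_i-d\log(b-a).$$

Put $t=\frac1{100}(1\wedge d/n)$ and $I=[\frac14+t,\frac34-t]$. The hypotheses give $dt\ge100nt^2\gg\log n$. By Hoeffding's inequality, with probability tending to one, $|\hat u_i-u_i|\le t$ for $i\le2$ and $|\hat u_i-u_i|\le1/32$ for all $i\ge3$. We work on this event.

For $i\ge3$, the point $\hat u_i$ is at distance at least $1/16$ from the complement of $I$. Pinsker's inequality gives
$$\int_I\phi_i\ge1-(n+1)e^{-n/128}=1-o(t).$$
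For $i=1$ and $u\in[\frac14+t,\frac14+2t]$, we have $\mathrm{KL}(\hat u_1\|u)\le(3t)^2/(u(1-u))\le48t^2$. So $\int_I\phi_1\ge te^{-48nt^2}$, and the same holds for $i=2$. Therefore
$$\ell(\tfrac14+t,\tfrac34-t)\ge-d\log(\tfrac12-2t)-96nt^2-o(dt).$$

If instead $a$ and $b$ are both within $t/2$ of the true topics, then $\ell(a,b)\le-d\log(\frac12-t)$. The previous lower bound exceeds this by at least $2dt-0.96\,dt-o(dt)>0$. No such pair maximizes $\ell$, and hence $\mathcal D(\hat C_{\rm IL},C)\ge t/2$. ∎
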